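\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathcal{T}}

\begin{document}

\title{The Value of a Noisy Lie Detector in Quadratic Signaling Games with a Continuum of Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real lie detectors miss some lies and accuse some honest speakers. Signaling games with evidence capture both errors, but were developed for two types. We study them in the Crawford--Sobel model, with quadratic losses, a constant bias $b$, a positive Lipschitz prior density on $[0,1]$, and finitely many evidence values, none of them conclusive. Without a detector, the receiver's loss is at least of order $b$. We prove that, as $b\to0$, 1) every informative detector, however weak, brings the loss of the best equilibrium to exactly the order $b^2$, 2) for weak detectors the loss is of order $b^2/\eta^2$, where $\eta$ is the Le Cam divergence of the detector, 3) for binary detectors with small false-positive rate $\alpha$ and true-positive rate $\beta$ bounded above $3/4$, it is of order $b^2\min\{\alpha/(1-\beta),\alpha^{1/3}\}$, and 4) if $\beta<1/2$, the coefficient of $b^2$ stays bounded away from zero as false positives vanish. These results fix the coefficient up to constant factors for all binary detectors outside any neighborhood of the segment $\alpha=0$, $1/2\le\beta\le3/4$. In particular, equal-error-rate detectors can be arbitrarily far from optimal, and catching more lies can harm both players.
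\end{abstract}

\section{Introduction}

Advisors, vendors, and automated agents report quantities that their listeners cannot observe, and they often gain by shading these reports. Listeners respond with tools that flag suspicious statements. Such tools are noisy, and speakers adapt to them. Their value is therefore a question about equilibrium.

\subsection{Detectable Deception with a Continuum of Types}

Pawlick, Colbert, and Zhu \cite{pcz} posed this question using \emph{signaling games with evidence}, in which a detector emits a random cue whose distribution depends on whether the message is true. They analyzed two types with opposed interests, and asked how detection changes cheap talk and how a detector should be tuned. They left the continuous model of Crawford and Sobel \cite{cs} for future work.

That model has a firm benchmark. Suppose that losses are quadratic, the prior is uniform, and the sender has a small bias $b$. The best equilibrium then costs the receiver about $b/3$. Conversation \cite{km} and noise \cite{bbk} barely help, since even an optimal mediator leaves the loss $b(1-b)/3$ \cite{ghps}. The receiver can reach the much smaller loss $b^2$ by handing the decision to the sender \cite{dessein}, but this requires commitment.

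It is not clear that a noisy detector can move this benchmark. A sender with a continuum of messages can convey anything by lying, and a receiver who expects a lie ignores the detector. Moreover, false positives put alarms on the equilibrium path, so the receiver cannot answer them with arbitrary threats.

\subsection{Contributions}

The following results concern the best equilibrium of the quadratic game, for small bias and inconclusive evidence.
\begin{enumerate}
\item Every informative detector changes the order of the loss from $b$ to $b^2$ (Theorem \ref{thm:order}). The equilibria use neither commitment nor off-path threats.
\item For weak detectors, we identify the statistic $\eta$ that governs the loss, and we prove matching bounds. With a uniform prior, the loss is of order $\min\{b,b^2/\eta^2\}$ (Theorem \ref{thm:weak}).
\item For binary detectors, we find the coefficient of $b^2$ up to constant factors throughout ROC space, except near one boundary segment (Theorem \ref{thm:roc}).
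\item We show that the preference for equal error rates found numerically in the two-type game \cite{pcz} does not carry over (Section \ref{sec:statics}).
\end{enumerate}

\subsection{Related Work}

The closest work is by Balbuzanov \cite{balbuzanov}, who adds to the Crawford--Sobel model a detector that never accuses a truthful sender. He finds fully revealing equilibria, even for some detection rates below $1/2$, and shows that the receiver's best payoff is not monotone in that rate. The idea that detection deters lies by making them risky is present in his work. In those equilibria, however, an alarm is an off-path event. Here the response to an alarm must be justified by actual liars.

Dziuda and Salas \cite{ds} and Sadakane and Tam \cite{st} study senders who always prefer higher actions. In \cite{st}, high types tell the truth, low types imitate them, and middle types are vague. Our first construction repeats that pattern on many short intervals. Yang, Yao, and Zhou \cite{yyz} study detector design with two types, and Ederer and Min \cite{em} add lie detection to Bayesian persuasion. Lying costs \cite{kartik,bc} are a different remedy, since they enter utility directly.

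One of our lower bounds starts from the envelope condition used for mediators in \cite{ghps}. We know of no earlier determination of the order of the loss in the Crawford--Sobel model with a detector that makes both kinds of error.

Section \ref{sec:model} defines the game, and Section \ref{sec:results} states the equilibrium results. Sections \ref{sec:statics} and \ref{sec:case} apply them to detector design. Section \ref{sec:discuss} describes what remains open. The longer proofs are in the appendices.

\section{Model}\label{sec:model}

\subsection{Types, Messages, Evidence, and Actions}

A sender $S$ observes a type $\theta\in[0,1]$, drawn from a positive Lipschitz density $f$. She sends a message $m\in[0,1]$, which is \emph{truthful} if $m=\theta$ and a \emph{lie} otherwise. The detector emits evidence $e$ from a finite set. Its distribution is $P_0$ after a truthful message and $P_1$ after a lie, and both have full support. The receiver $R$ sees $(m,e)$ and chooses $a\in\mathbb{R}$.

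We measure the detector by its Le Cam divergence \cite{lecam},
\[
\eta=\frac12\sum_e\frac{(P_1(e)-P_0(e))^2}{P_0(e)+P_1(e)}\in[0,1).
\]
The detector is \emph{informative} if $\eta>0$. Let $e=1$, the \emph{alarm}, be a value that maximizes $P_1(e)/P_0(e)$. The \emph{size} is $\alpha=P_0(1)$ and the \emph{power} is $\beta=P_1(1)$. A \emph{binary} detector has $e\in\{0,1\}$ and $0<\alpha<\beta<1$. In terms of the quality $J=\beta-\alpha$ and aggressiveness $G=\alpha+\beta-1$ of \cite{pcz}, it has
\[
\eta=J^2/(1-G^2).
\]

\subsection{Utility Functions}

$R$ minimizes $(a-\theta)^2$ and $S$ minimizes $(a-\theta-b)^2$, where $b>0$. Messages are costless.

\subsection{Equilibrium Concept}

\begin{defn}
A \emph{perfect Bayesian Nash equilibrium} (PBNE) consists of measurable strategies $\sigma(\cdot\,|\,\theta)$ and $a(m,e)$ and interim beliefs $\nu(\cdot\,|\,m)$ with three properties. First, $\nu$ is a conditional distribution of $\theta$ given $m$. Second, for every $(m,e)$, the action $a(m,e)$ is the mean of the belief obtained by updating $\nu(\cdot\,|\,m)$ on $e$ by Bayes' law. Third, every type of $S$ uses only messages that minimize her expected loss.
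\end{defn}

Let $D=\E(a-\theta)^2$, and let $D^*(b)$ be its infimum over all PBNE. Since $\E a=\E\theta$, the \emph{a priori} loss of $S$ is $D+b^2$, so both players rank equilibria in the same way. Define the \emph{loss coefficients}
\[
\underline\Psi=\liminf_{b\to0}\frac{D^*(b)}{b^2},\qquad
\overline\Psi=\limsup_{b\to0}\frac{D^*(b)}{b^2}.
\]
We write $\E_i$ and $\|\cdot\|_i$ for the expectation and the $L^2$ norm under $P_i$, and $|\cdot|$ for the measure of a set. Positive constants $c,C,\eta_0,b_0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $f$. A subscript $\kappa$ allows dependence on $\kappa$. The values of $c$ and $C$ may change between lines.

\section{Equilibrium Results}\label{sec:results}

\subsection{Lies as Lotteries}

Fix a message $m$. Let $t=\nu(\{m\}\,|\,m)$ be the probability that it is true, and let $s=1-t$. Let $\ell$ be the mean type given that it is a lie, with $\ell=m$ if $s=0$, and put $d=m-\ell$. After evidence $e$, the probabilities of a lie and of the truth are
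\[
q_e=\frac{sP_1(e)}{tP_0(e)+sP_1(e)},\qquad \pi_e=1-q_e .
\]
Hence $a(m,e)=m-dq_e=\ell+d\pi_e$. Put $\delta=\E_1q-\E_0q$.

\begin{lem}\label{lem:ev}
We have $\E_1q=s+t\delta$, $\E_0q\le s$, and
\begin{gather*}
2st\eta\le\delta\le2\eta,\qquad \mathrm{Var}_1q\le\delta,\\
\E_1q^2-\E_0q^2\le2\delta,\\
t\|q\|_0^2+s\|\pi\|_1^2=st(1-\delta).
\end{gather*}
If $0<s<1$, then $\|q\|_0+\|\pi\|_1\le\sqrt{1-\delta}$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{ap:basic}.
\end{IEEEproof}

A liar who sends $m$ faces a lottery over actions. Denote its mean by $\mu(m)$ and its standard deviation by $v(m)$. Her loss, and the least loss from any lottery, are
\begin{align*}
\Lambda(\theta,m)&=(\mu(m)-\theta-b)^2+v(m)^2,\\
L(\theta)&=\inf_m\Lambda(\theta,m).
\end{align*}
The function $\rho=\sqrt L$ is the distance from $(\theta+b,0)$ to a set in the plane, so it is $1$-Lipschitz on $\mathbb{R}$. The function $((\theta+b)^2-L)/2$ is a supremum of affine functions. Its right derivative $g$ is therefore nondecreasing, and
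\begin{equation}\label{eq:env}
L'(\theta)=2(\theta+b-g(\theta))\quad\text{a.e.}
\end{equation}
For each $m$, the function $\Lambda(\cdot,m)-L$ is nonnegative and convex, with derivative $2(g-\mu(m))$.

A truthful type loses $T(\theta)=\E_0(dq+b)^2$, evaluated at $m=\theta$. Let $W(\theta)$ be the equilibrium loss of type $\theta$, and let $\TT$ be the set of types who are truthful with positive probability.

\begin{lem}\label{lem:nec}
In any PBNE, $W\le L$ a.e. Almost surely, a type who lies has $W(\theta)=L(\theta)$ and $\mu(m)=g(\theta)$. For a.e.\ $\theta\in\TT$, we have $W(\theta)=T(\theta)$, and the message $m=\theta$ satisfies $\Lambda(\ell,m)=L(\ell)$ if $s>0$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{ap:basic}.
\end{IEEEproof}

We discard these null sets from now on.

\subsection{Equilibria with Small Loss}

In terms of the odds $r=s/t$, we have $\pi_e=P_0(e)/(P_0(e)+rP_1(e))$. As $r$ increases from $0$ to $\infty$, $\|\pi\|_1$ decreases strictly from $1$ to $0$. For a compact interval $X\subset(0,1)$, define
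\[
\zeta(X)=\min\left\{\frac{\E_1[\pi^2q]}{\E_1[\pi q]}:\ \|\pi\|_1\in X\right\}>0 .
\]

\begin{prop}\label{prop:A}
Let $\eta>0$, $\zeta=\zeta([0.49,0.51])$, and $B=1/\eta+1/\zeta$. If $b\le c/B^2$, then $D^*(b)\le CB^2b^2$. Moreover, $\zeta\ge c$ if $\eta\le\eta_0$. For binary detectors, $\zeta\ge\alpha/3$, and $\zeta\ge c$ if $\beta\le1/2$.
\end{prop}

\begin{prop}\label{prop:B}
For each $\kappa\in(0,1/4)$ there is an $\alpha_\kappa\in(0,\kappa]$ such that every binary detector with $\alpha\le\alpha_\kappa$ and $\beta\ge3/4+\kappa$ has
\[
\overline\Psi\le C_\kappa\min\{\alpha/(1-\beta),\alpha^{1/3}\}.
\]
\end{prop}
\begin{IEEEproof}
See Appendices \ref{ap:fan}--\ref{ap:B} for both propositions.
\end{IEEEproof}

\begin{rem}
Cheap talk cannot sustain intervals of equal length, because the top types of each interval would move to the next one. In Proposition \ref{prop:A}, these types tell the truth, and the bottom types of the same interval imitate them. On an interval of length $w$, the evidence rewards honesty by an amount of order $\eta w^2$. The temptation to move up is of order $bw$. For weak detectors, intervals of length $w\asymp b/\eta$ can therefore be sustained.
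\end{rem}

\subsection{Bounds on All Equilibria}

\begin{prop}\label{prop:weak}
If $0<\eta\le\eta_0$ and $b\le b_0$, then every PBNE has $D\ge c\min\{b,b^2/\eta^2\}$.
\end{prop}

\begin{prop}\label{prop:size}
If $b\le c\alpha^{1/3}$, then every PBNE has
\[
D\ge c\,b^2\min\{\alpha/(1-\beta),\alpha^{1/3}\}.
\]
\end{prop}

\begin{prop}\label{prop:power}
Let $\kappa\in(0,1/4)$. If the detector is binary, $\beta\le1/2-\kappa$, and $b\le c_\kappa$, then every PBNE has $D\ge c_\kappa b^2$.
\end{prop}
\begin{IEEEproof}
See Appendices \ref{ap:weak}--\ref{ap:power} for the three propositions.
\end{IEEEproof}

An uninformative detector satisfies the inequalities used in Appendix \ref{ap:weak} for every $\eta>0$. Thus, without detection, $D\ge cb$ for $b\le b_0$.

\subsection{The Value of a Detector}

\begin{thm}\label{thm:order}
(Order of the Loss) Every informative detector has $0<\underline\Psi\le\overline\Psi<\infty$.
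\end{thm}
\begin{IEEEproof}
Combine Propositions \ref{prop:A} and \ref{prop:size}.
\end{IEEEproof}

\begin{thm}\label{thm:weak}
(Weak Detectors) If $0<\eta\le\eta_0$ and $b\le c\eta^2$, then $D^*(b)\asymp b^2/\eta^2$. If $f$ is uniform, then for all $0<\eta\le\eta_0$ and $b\le b_0$,
\[
D^*(b)\asymp\min\{b,\,b^2/\eta^2\}.
\]
\end{thm}
\begin{IEEEproof}
Propositions \ref{prop:A} and \ref{prop:weak} give the first claim and the lower bound in the second. For uniform $f$, the finest partition equilibrium of \cite{cs} has $D\le Cb$. It remains a PBNE here if each type randomizes uniformly over the messages in her own interval, since then $t=0$ and the evidence is ignored. This covers $b>c\eta^2$.
\end{IEEEproof}

\begin{thm}\label{thm:roc}
(Binary Detectors) Define
\[
\Phi=\frac{(1-G^2)^2}{J^4}\times
\begin{cases}
1,&\beta<\frac12,\\[2pt]
\min\left\{\frac{\alpha}{1-\beta},\alpha^{1/3}\right\},&\beta\ge\frac12 .
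\end{cases}
\]
Let $\kappa\in(0,1/4)$. Every binary detector with $\alpha\ge\kappa$ or $\beta\notin(1/2-\kappa,\,3/4+\kappa)$ satisfies
\[
c_\kappa\Phi\le\underline\Psi\le\overline\Psi\le C_\kappa\Phi .
\]
\end{thm}
\begin{IEEEproof}
First suppose that $\alpha\ge\alpha_\kappa$ or $\beta\le1/2-\kappa$. Then $\alpha_\kappa\eta^{-2}\le\Phi\le\eta^{-2}$ and $\zeta\ge c_\kappa$, so Proposition \ref{prop:A} gives the upper bound. The lower bound follows from Proposition \ref{prop:weak} if $\eta\le\eta_0$, and otherwise from Proposition \ref{prop:size} or \ref{prop:power}.

In the remaining case, $\alpha<\alpha_\kappa$ and $\beta\ge3/4+\kappa$. Then $\eta\ge J^2\ge9/16$, and Propositions \ref{prop:B} and \ref{prop:size} apply.
\end{IEEEproof}

\section{Comparative Statics}\label{sec:statics}

The corollaries below concern binary detectors and follow by substitution in Theorem \ref{thm:roc}. We write $\Psi$ in statements that hold for both $\underline\Psi$ and $\overline\Psi$.

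\subsection{Aggressiveness}

\begin{cor}
As $J\to0$, the equal-error-rate (EER) detector, with $G=0$, has $\Psi\asymp J^{-4}$. The detectors $(\alpha,\beta)=(J,2J)$ and $(1-2J,1-J)$, which have the same quality, have $\Psi\asymp J^{-2}$.

As $\varepsilon=1-J\to0$, the EER detector has $\Psi\asymp\varepsilon^{1/3}$. The detector of the same quality with $\alpha=\varepsilon^2$ has $\Psi\asymp\varepsilon$.
\end{cor}

At both ends of the quality scale, equal error rates are therefore suboptimal by an unbounded factor.

\subsection{Power}

\begin{cor}
As $\alpha\to0$, a detector with $\beta=0.9$ has $\Psi\asymp\alpha$, while a detector with $\beta=1-\alpha$ has $\Psi\asymp\alpha^{1/3}$.
\end{cor}

The second detector catches more lies with the same false-positive rate. Yet for small $\alpha$ and then small $b$, it is worse for both players. A liar who is almost sure to be caught faces almost no risk, because the alarm becomes a predictable part of her message.

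\subsection{Size}

\begin{cor}
Fix $\beta$ and let $\alpha\to0$. If $\beta>3/4$, then $\overline\Psi\to0$. If $\beta<1/2$, then $\underline\Psi$ stays bounded away from zero.
\end{cor}

Unconstrained delegation has coefficient $1$. For small bias, a receiver with high power and sufficiently rare false alarms thus prefers to keep the decision. By Theorem \ref{thm:weak}, a receiver with a sufficiently weak detector prefers to delegate.

\section{Case Study}\label{sec:case}

Consider a security contractor who reports the risk level $\theta$ of a network. The operator wants to spend $\theta$ on protection, and the contractor would like him to spend $\theta+b$. An auditing tool computes a score that is $N(0,1)$ for a true report and $N(\Delta,1)$ for a false one. The operator learns only whether the score exceeds a threshold.

The EER threshold $\Delta/2$ gives $\alpha=1-\beta=e^{-(1+o(1))\Delta^2/8}$ as $\Delta\to\infty$. By Theorem \ref{thm:roc}, it yields $\Psi=e^{-(1+o(1))\Delta^2/24}$. Now raise the threshold until one lie in ten is missed. Then $\alpha$ and $\Psi$ both equal $e^{-(1+o(1))\Delta^2/2}$. The exponent of the loss coefficient improves by a factor of twelve, although the tool now misses far more lies.

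\section{Discussion}\label{sec:discuss}

In the quadratic model, a trace of evidence about honesty achieves the order of loss that is usually associated with delegation. The coefficient is not governed by detection accuracy alone. It is small when honesty is safe and lying remains uncertain.

Several questions remain. Our results concern the best equilibrium, and uninformative equilibria continue to exist. We determine the coefficient only up to constant factors, and we do not treat other preferences. Finally, Theorem \ref{thm:roc} omits a neighborhood of the segment $\alpha=0$, $1/2\le\beta\le3/4$. Theorem \ref{thm:order} still holds there, but we do not know for which of these powers the coefficient vanishes with $\alpha$.

\appendices

\section{Basic Lemmas}\label{ap:basic}

\emph{Proof of Lemma \ref{lem:ev}.} Put $p=tP_0+sP_1$. Then $q-s=st(P_1-P_0)/p$, so
\[
\delta=st\sum_e(P_1-P_0)^2/p .
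\]
The bounds on $\delta$ follow from $st(P_0+P_1)\le p\le P_0+P_1$. The identity $t\E_0q+s\E_1q=s$ gives $\E_1q=s+t\delta$ and $\E_0q=s(1-\delta)$. Since $sP_1\le p$, we have $\mathrm{Var}_1q\le\E_1(q-s)^2\le\delta$. Next,
\[
\E_1q^2-\E_0q^2=\sum_e(P_1-P_0)(q-s)(q+s)\le2\delta,
\]
because $(P_1-P_0)(q-s)\ge0$ for each $e$. Finally, $tP_0=p\pi$ and $sP_1=pq$ give
\[
t\|q\|_0^2+s\|\pi\|_1^2=\sum_ep\pi q=s\E_1\pi=st(1-\delta).
\]
The last claim follows by Cauchy--Schwarz, as $1/t+1/s=1/(st)$. \hfill$\blacksquare$

\emph{Proof of Lemma \ref{lem:nec}.} We have $W(\theta)\le\inf_{m\ne\theta}\Lambda(\theta,m)$. If this infimum exceeds $L(\theta)$, then some neighborhood of $(\mu(\theta),v(\theta))$ contains the point of no other message. Only countably many $\theta$ have this property, so $W\le L$ a.e.

A type who lies has $\Lambda(\theta,m)=W(\theta)\le L(\theta)$. Hence $\theta$ is a zero of the nonnegative convex function $\Lambda(\cdot,m)-L$, and $\mu(m)=g(\theta)$ wherever $g$ is continuous. The zero set is an interval. For almost every message sent, it contains almost all of the liars who send that message, and so it contains their mean $\ell$. A set of messages that is sent with probability zero meets $\TT$ in a null set. Optimality gives $W=T$ on $\TT$. \hfill$\blacksquare$

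\section{Building Equilibria}\label{ap:fan}

\begin{lem}\label{lem:sort}
Assign to each type $x$ in an interval a lottery with mean $\mu_x$, nondecreasing in $x$. Suppose that her resulting loss $U(x)$ is locally Lipschitz, with $U'=2(x+b-\mu_x)$ a.e. Then no type in the interval prefers another type's lottery.
\end{lem}
\begin{IEEEproof}
The loss of $x$ from the lottery of $x'$ exceeds $U(x)$ by $2\int_{x'}^x(\mu_y-\mu_{x'})\,dy\ge0$.
\end{IEEEproof}

The same proof applies when some types are assigned two lotteries that give them equal loss.

A \emph{fan} pairs each truthful type $m$ in a set $K$ with one liar $\theta(m)$. Here $K$ is a finite union of closed intervals. Put $d=m-\theta$ and $a_e=\theta+d\pi_e(r)$, and let $\mu=\E_1a$. The liar $\theta$, her root loss $u$, and the odds $r$ are functions of $m$ that solve
\begin{align}
u&=\|d\pi(r)-b\|_1,\label{eq:f1}\\
\theta'&=-\mathbf 1_K(m)\,r\,f(m)/f(\theta),\label{eq:f2}\\
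(u^2)'&=2(\theta+b-\mu)\,\theta'.\label{eq:f3}
\end{align}
Fix a compact interval $X\subset(0,1)$. Call $(\theta,m,u)$ \emph{admissible} if $b<\zeta(X)|d|$ and both numbers $(u\pm b)/|d|$ lie in the interior of $X$.

\begin{lem}\label{lem:fan}
At admissible points, (\ref{eq:f1}) determines $r$ as a smooth function of $(\theta,m,u)$, and $\|\pi\|_1\in X$. As long as it stays admissible, the solution of (\ref{eq:f2})--(\ref{eq:f3}) exists, is unique, and depends continuously on the initial values and the endpoints of $K$. Along it, $|u'|\le|\theta'|$ and $\mu'\le0$.
\end{lem}
\begin{IEEEproof}
The right side of (\ref{eq:f1}) is within $b$ of $|d|\,\|\pi\|_1$. So a solution $r$ exists, and every solution has $\|\pi\|_1\in X$. On this range of $r$,
\[
\frac{\partial\|d\pi-b\|_1^2}{\partial\ln r}=-2d^2N,\quad N=\E_1[(\pi-b/d)\pi q]>0 .
\]
This gives uniqueness and smoothness of $r$. Apart from the factor $\mathbf 1_K$, the differential equations are locally Lipschitz. Existence, uniqueness, and continuous dependence then follow from the Picard and Gr\"onwall arguments. Also $|u'|\le|\theta'|$, since $|\theta+b-\mu|\le u$.

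Differentiating $u^2=\E_1(a-\theta-b)^2$ and using (\ref{eq:f3}) gives $\E_1[(d\pi-b)a'\,]=0$. Define
\[
\chi_e=\frac{a_e'}{\pi_eq_e}=\frac{\theta'}{\pi_e}+\frac1{q_e}-d\,(\ln r)' .
\]
This is an increasing function of $\pi_e$, because $\theta'\le0$. With weights $\omega=P_1\pi q$, Chebyshev's association inequality gives
\[
0=\Big(\sum\omega\Big)\sum\omega(\pi-b/d)\chi\ \ge\ N\sum\omega\chi=N\mu' .
\]
Hence $\mu'\le0$.
\end{IEEEproof}

Since $\theta$ and $\mu$ both decrease with $m$, the liars of a fan satisfy the hypotheses of Lemma \ref{lem:sort}. If each type $m\in K$ is truthful and type $\theta(m)$ sends $m$, then (\ref{eq:f2}) says that $r$ is the Bayesian odds of a lie.

Both constructions divide $[0,1]$ into truthful sets $K$, intervals of liars, and open \emph{vague} intervals. A boundary type who lies in some $K$ is truthful. The messages outside the sets $K$ are split into sets of positive measure, one for each vague interval, and the types of that interval randomize uniformly over its set. These messages have $t=0$. They induce the conditional mean of the vague interval whatever the evidence.

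A type outside the sets $K$ gains nothing by being truthful, since the same action is available through a lie. Hence two conditions suffice for a PBNE:
\begin{enumerate}
\item[(a)] liars and vague types receive loss $L$;
\item[(b)] $T\le L$ on the sets $K$.
\end{enumerate}
We divide $[0,1]$ into blocks of length $w=1/n$, and we use coordinates in which the block under discussion is $[0,w]$. The conditional mean of an interval of length $h$ is within $O(h^2)$ of its midpoint.

\section{Proof of Proposition \ref{prop:A}}\label{ap:A}

Take $X=[0.49,0.51]$. Since $P_1\pi^2\le P_0/(4r)$, we have
\begin{equation}\label{eq:r}
r\le1/(4\|\pi\|_1^2).
\end{equation}
Let $b\le c_1/B^2$ and choose $w\in[C_1Bb,2C_1Bb]$. We take $C_1$ large and then $c_1$ small, so that $b/w$, $w$, and $w^2/b$ are as small as needed.

\emph{One block.} Let $K=[w-6b,w]$. Start a fan at $(\theta,m,u)=(0,w,u_0)$, where $u_0\in[w/2-20b,w/2]$, and let $m$ decrease to $w-6b$. While $\theta\le7b$, we have $u=w/2+O(b)$ and $d=w+O(b)$. So the fan is admissible, and $\|\pi\|_1=1/2+O(b/w)$. By (\ref{eq:r}), $|\theta'|\le1+O(b/w+w)<7/6$. The fan therefore reaches its end, with $\theta=h\le7b$ and $u=u_1$, where $|u_1-u_0|\le h$.

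Let $(h,w-6b)$ be vague. Its conditional mean $y$ is within $b/10$ of $(w+h)/2-3b$, so
\begin{equation}\label{eq:y}
w/2-3.1b\le y\le w/2+0.6b .
\end{equation}
The number $h+b+u_1$ lies in $[u_0+b,u_0+15b]$. It is thus below $y$ for the least $u_0$ and above $y$ for the greatest. By continuity, we can choose $u_0$ so that $y=h+b+u_1$. Type $h$ is then indifferent between her lottery and $y$. Since $\theta+u$ does not fall along the fan, all of its means satisfy $\mu\le\theta+b+u\le y$. In particular, $u_0\le y-b$.

\emph{Adjacent blocks.} Let $z$ be the first lottery of this fan, and let $y_-$ be the vague action of the block below. By (\ref{eq:y}), $y_-+w/2\in[-3.1b,0.6b]$. Type $0$ prefers $z$ to $y_-$, because
\[
u_0\le w/2-0.4b<w/2+0.4b\le b-y_- .
\]
We claim that type $-6b$ prefers $y_-$. Her loss from $y_-$ is at most $(w/2-1.9b)^2$. Throughout the fan, $\mu\ge d\|\pi\|_1^2\ge w/4-O(b)$. Also $u_1=y-h-b\ge(w-h)/2-4.1b$. Integrating the derivative of the loss from $h$ down to $-6b$, her loss from $z$ is at least
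\[
u_1^2+(h+6b)\Big(\frac w2-O(b)\Big)\ge\frac{w^2}4-1.1bw-O(b^2).
\]
This proves the claim.

Some type in $[-6b,0]$ is therefore indifferent between $y_-$ and $z$. For the purpose of applying Lemma \ref{lem:sort}, assign $y_-$ to the truthful types of the lower block who are below her, and $z$ to the others. In the last block, assign $y$ to all truthful types. The resulting assignment on $[0,1]$ has nondecreasing means and a continuous loss with the required derivative, and it uses every available lottery. Lemma \ref{lem:sort} gives (a).

\emph{Truthful types.} We have $\rho(w-6b)=w-5b-y$, so $\rho\ge w/2-12b$ on $K$. By Lemma \ref{lem:ev},
\begin{align*}
\sqrt T\le d\|q\|_0+b&\le w\big(\sqrt{1-\delta}-\|\pi\|_1\big)+b\\
&\le w/2-\delta w/2+O(b).
\end{align*}
By (\ref{eq:r}), $r<2$ and $t>1/3$. If $s\ge1/4$, then $\delta\ge2st\eta\ge\eta/6$. Otherwise, $s+t\delta=1-\E_1\pi\ge0.49$ gives $\delta\ge0.24\ge\eta/6$. Since $\eta w\ge C_1b$, condition (b) holds for large $C_1$. Every action lies in the block of the type who induces it, so $D\le w^2\le CB^2b^2$.

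\emph{Bounds on $\zeta$.} Let $\|\pi\|_1\in X$. We have $\mathrm{Var}_1\pi\le2\eta$, so $\E_1[\pi^2q]\ge0.1$ when $\eta$ is small. For a binary detector, $\pi_0\ge\pi_1=\alpha/(\alpha+r\beta)\ge\alpha/3$, which gives $\zeta\ge\alpha/3$. If $\beta\le1/2$, then $0.49\le\pi_0\le0.51\sqrt2$, so $\E_1[\pi^2q]\ge0.03$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:B}}\label{ap:B}

Put $\varepsilon=\kappa/4$, $\xi=\varepsilon/20$, and $X=[1/2-2\varepsilon,1-\varepsilon]$. The hypothesis gives $1-\beta\le(1/2-4\varepsilon)^2$. If $\|\pi\|_1\in X$, then
\[
\pi_1^2\ge(1/2-2\varepsilon)^2-(1-\beta)\ge\varepsilon .
\]
Hence $\pi_0\ge\pi_1\ge4\varepsilon$, $\zeta(X)\ge4\varepsilon$, and $r=\alpha q_1/(\beta\pi_1)\le\alpha/\varepsilon$. Take $\alpha_\kappa$ small enough that $r\le\xi$ and $|\theta'|\le\xi$ in (\ref{eq:f2}).

For small $b$, choose $w\in[w_*,2w_*]$, where
\[
w_*=(b/\xi)\min\{(1-\beta)^{-1/2},\alpha^{-1/3}\}.
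\]
Then $b\le\xi w$. Put $u_*=(1/2-\varepsilon)w$.

\emph{One block.} A thin group of liars at each end of the block will imitate the opposite half. Take parameters $h^\pm\in[0,\xi w]$ and $y^\pm$ with
\[
|y^+-u_*|\le2\xi w,\qquad|y^--(w-u_*)|\le2\xi w .
\]
Let $V^\pm$ be the open interval of length $12b$ with conditional mean $y^\pm$. It depends continuously on $y^\pm$, and its midpoint is within $b$ of $y^\pm$. Define
\[
K^+=[w/2,w-h^-]\setminus V^-,\quad K^-=[h^+,w/2]\setminus V^+ .
\]

The \emph{upward} fan uses $K^+$ and starts at $(\theta,m,u)=(0,w,u_*)$. The \emph{downward} fan uses $K^-$ and starts at $(w,0,u_*)$. Both run until $m=w/2$. Along each, $\theta$ and $u$ move by at most $\xi w/2$, and $(1/2-\xi)w\le|d|\le w$. So both remain admissible. Let $(\theta^\pm,u^\pm)$ be their final values.

The map that sends $(h^+,h^-,y^+,y^-)$ to
\[
(\theta^+,\ w-\theta^-,\ \theta^++b+u^+,\ \theta^-+b-u^-)
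\]
is continuous and takes the parameter box into itself. We use a fixed point, which exists by Brouwer's theorem. The block then consists of the liars in $[0,h^+]$ and $[w-h^-,w]$, the truthful sets $K^\pm$, and the vague intervals $V^\pm$. The message $w/2$ can be attached to either fan, since the two liars concerned lie in $K^\pm$ and are truthful.

In the upward fan, $\mu\ge\theta+d\pi_1\ge\varepsilon w$ and $\mu\le\theta+b+u\le y^+$. In the downward fan, similarly, $y^-\le\mu\le w-\varepsilon w$.

\emph{Condition (a).} To each block boundary, attach a \emph{cluster} made of the fans that start there and their actions $y^-$ and $y^+$. Assign $y^-$ to all types below these liars and $y^+$ to all types above them. At $0$ and $1$, only one side is present. The means are nondecreasing, and the loss is continuous by the choice of $y^\pm$ and the common initial value $u_*$. By Lemma \ref{lem:sort}, the liars and vague types of a cluster receive their best lottery within it.

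All means in a cluster lie within $u_*+2\xi w$ of its boundary. A liar has root loss at most $u_*+\xi w$, while her ideal action is at least $w-u_*-4\xi w$ from the means of other clusters. A vague type has root loss at most $8b$, while the means of different clusters are at least $36\xi w\ge36b$ apart. This proves (a).

\emph{Condition (b).} A truthful type has
\[
\sqrt T\le|d|\,\|q\|_0+b\le w\sqrt{\alpha/\varepsilon}+b\le2b
\]
if $\alpha_\kappa$ is small, since $w\le2b\alpha^{-1/3}/\xi$. It suffices to show that every lottery gives her root loss at least $2b$. This is clear if $v\ge2b$.

Consider an upward lottery with $v<2b$. Type $\theta^+$ does not prefer it to her own, and $\mu\ge\theta^++b$. So $u^+\le\mu-\theta^+-b+v$, which gives $\mu\in[y^+-2b,y^+]$. Likewise, a downward lottery with $v<2b$ has $\mu\in[y^-,y^-+2b]$. These intervals also contain the vague actions. A truthful type $x$ has $|x-y^\pm|\ge5b$, so $|x+b-\mu|\ge2b$. This proves (b).

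\emph{The loss.} Given a fan message, the loss of $R$ is $d^2st(1-\delta)\le w^2\alpha/\varepsilon$. The vague intervals of one block contribute $O(b^3)$ to $D$. If $\alpha^{1/3}\le\alpha/(1-\beta)$, then $w_*=b\alpha^{-1/3}/\xi$, and
\[
D\le C_\kappa(\alpha w^2+b^3/w)\le C_\kappa\alpha^{1/3}b^2 .
\]

Otherwise $w_*=b/(\xi\sqrt{1-\beta})$. In this case we set $V^\pm=\emptyset$ in every block except the first, and keep $y^\pm$ there only as auxiliary numbers. The fixed point argument and the proof of (a) are unchanged. For (b), note that $|a_0-m|\le w q_0\le\xi w$. Hence $|a_0-\mu|\ge(\varepsilon-3\xi)w$, and every fan lottery has
\[
v=\sqrt{(1-\beta)/\beta}\;|a_0-\mu|\ge2b .
\]
So (b) still holds, and $D\le C_\kappa\alpha b^2/(1-\beta)+O(b^3)$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:weak}}\label{ap:weak}

For $\theta\in\TT$, the quantities $d,\ell,\mu,v$ refer to the message $m=\theta$. Unmarked integrals are over $[0,1]$. Put $\Gamma(\theta)=\Lambda(\theta,\theta)-L(\theta)\ge0$. Since $\Lambda(\theta,\theta)=\E_1(dq+b)^2$, Lemmas \ref{lem:ev} and \ref{lem:nec} give
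\begin{equation}\label{eq:gap}
\begin{gathered}
\Gamma\le\Lambda(\theta,\theta)-T(\theta)\le4\eta|d|(|d|+b),\\
v^2\le2\eta d^2 .
\end{gathered}
\end{equation}

\emph{Step 1: nearby means.} Suppose that on a set $\mathcal K\subset\TT$ we have $\Gamma\le\Gamma_0$, and the means $\mu$ lie in an interval of length $h$. We claim that
\begin{equation}\label{eq:class}
\int_{\mathcal K}(g-\mu)^+\le h|\mathcal K|+\Gamma_0/2 .
\end{equation}
Let $\bar\mu=\sup_{\mathcal K}\mu$, so that $(g-\mu)^+\le h+(g-\bar\mu)^+$. For $\theta\in\mathcal K$, the function $\Lambda(\cdot,\theta)-L$ is nonnegative and has derivative at least $2(g-\bar\mu)$. Since $g$ is nondecreasing, $2\int_0^\theta(g-\bar\mu)^+\le\Gamma(\theta)$. Letting $\theta$ approach $\sup\mathcal K$ proves (\ref{eq:class}).

\emph{Step 2: short lies.} Where $|d|<4b$, we have $\Gamma\le80\eta b^2$. Divide the possible means into at most $2/h$ bins of length $h=\sqrt\eta\,b$. By (\ref{eq:class}), these types contribute at most $81\sqrt\eta\,b$ to $\int_\TT(g-\mu)^+$.

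\emph{Step 3: long lies.} For $\tau\in\{4b,8b,16b,\dots\}$ with $\tau\le1$, define
\begin{align*}
\TT_\tau&=\{\theta\in\TT:\tau\le|d|<2\tau\},\\
H(\tau)&=|\{x\in[0,1]:\rho(x)\ge\tau/10\}| .
\end{align*}
On $\TT_\tau$ we have $\Gamma\le18\eta\tau^2$ and $v^2\le8\eta\tau^2$. The mean $\mu$ lies between $\ell$ and $\theta$, so one of these two points is at distance at least $\tau/2$ from $\mu$. Call it the \emph{witness} $x$, preferring $\theta$ if both qualify. By (\ref{eq:gap}) and Lemma \ref{lem:nec},
\begin{equation}\label{eq:wit}
\begin{gathered}
|\mu-x-b|\ge\tau/4,\\
L(x)\ge(\mu-x-b)^2-18\eta\tau^2 .
\end{gathered}
\end{equation}
For small $\eta_0$, this gives $\rho(x)\ge\tau/5$. Hence $\rho\ge\tau/10$ on a subinterval of $[0,1]$ that has length $\tau/10$ and contains $x$.

Divide $\TT_\tau$ into classes according to the sign of $\mu-x-b$ and the bin of length $\tau/8$ that contains $\mu$. Each class has measure at most $5\tau$. Each nonempty class has a subinterval as above within distance $3\tau$ of its bin. So there are at most $CH(\tau)/\tau$ nonempty classes, and $|\TT_\tau|\le CH(\tau)$.

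The means in one class are much closer together than the length of the bin. Suppose that the sign is positive. Let $\mu<\tilde\mu$ be two of the means, and let $\tilde x$ be the witness for $\tilde\mu$. Comparing (\ref{eq:wit}) with the loss of $\tilde x$ from the lottery with mean $\mu$ gives
\[
(\tilde\mu-\tilde x-b)^2-(\mu-\tilde x-b)^2\le26\eta\tau^2 .
\]
The two quantities being squared are at least $\tau/4$ and $\tau/8$. Thus $\tilde\mu-\mu\le70\eta\tau$. For the negative sign, use the witness of the smaller mean.

By (\ref{eq:class}), each class contributes at most $C\eta\tau^2$ to $\int_\TT(g-\mu)^+$. Summing geometric series gives $\sum_\tau\tau H(\tau)\le C\int\rho$ and $\sum_\tau\tau^2H(\tau)\le C\int L$. Therefore
\begin{align}
\int_\TT\big[(g-\mu)^++2\eta|d|\big]&\le C\sqrt\eta\,b+C\eta\int\rho,\label{eq:drift}\\
\int_\TT d^2&\le Cb^2+C\int L.\label{eq:d2}
\end{align}

\emph{Step 4: the size of $L$.} Outside $\TT$ we have $L=W$. On $\TT$, (\ref{eq:gap}) gives $L\le W+6\eta d^2+2\eta b^2$. Use $\E W=D+b^2$ and (\ref{eq:d2}), and absorb the term $C\eta\int L$ by taking $\eta_0$ small. This yields
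\begin{equation}\label{eq:L}
\int L\le C(D+b^2),\qquad\int\rho\le C(\sqrt D+b).
\end{equation}

\emph{Step 5: Bayes' law.} Let $\bar a(\theta)=\E[a\,|\,\theta]$. A lie gives mean action $g(\theta)$, and the truth gives $\mu+d\delta$. So $g-\bar a$ vanishes outside $\TT$, and on $\TT$ it is at most the integrand in (\ref{eq:drift}).

Put $\omega(\theta)=\theta(1-\theta)$ and $\varphi=\omega/f$, which is Lipschitz. Since $a$ is a conditional mean, $\E[(a-\theta)\varphi(a)]=0$. Hence
\[
\int\omega\,(\bar a-\theta)=\E\big[(a-\theta)(\varphi(\theta)-\varphi(a))\big]\le CD .
\]
By (\ref{eq:env}), $b=(g-\bar a)+(\bar a-\theta)+L'/2$. Multiply by $\omega$, integrate the last term by parts, and apply (\ref{eq:drift}) and (\ref{eq:L}):
\[
b/6\le C\big(\sqrt\eta\,b+\eta\sqrt D+D+b^2\big).
\]
For small $\eta_0$ and $b_0$, it follows that $b\le C(\eta\sqrt D+D)$. This proves the proposition. \hfill$\blacksquare$

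\section{Proof of Proposition \ref{prop:size}}\label{ap:size}

Lies with little risk attract the types below them, so an accurate equilibrium can offer such lies in only a few places.

\begin{lem}\label{lem:safe}
For $\gamma\in(0,1)$, let $Z=\{\mu(m):v(m)\le(1-\gamma)b\}$. In any PBNE, $Z$ is covered by at most $2+CD/(\gamma b)^3$ intervals of length $2b$.
\end{lem}
\begin{IEEEproof}
Take a maximal subset of $Z$ whose points are at least $b$ apart. The intervals of radius $b$ around these points cover $Z$, and at most two of the points are below $2b$. For any other point $\mu$, the types in $[\mu-b-\gamma b/2,\mu-b]$ have $\rho\le b-\gamma b/2$. By Lemma \ref{lem:nec} and the triangle inequality, almost all of them have $\E[(a-\theta)^2\,|\,\theta]\ge\gamma^2b^2/4$. These sets of types are disjoint, and each contributes at least $c(\gamma b)^3$ to $D$.
\end{IEEEproof}

Condition on $(\theta,m)$. After a lie, the loss of $R$ is $(\mu-\theta)^2+v^2$. After the truth, it is $d^2\E_0q^2\ge\alpha d^2q_1^2$. In the second case, because $q_1=\max_eq_e$, we have
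\[
(\mu-\theta)^2\le d^2q_1^2,\quad v^2\le d^2\E_1(q_1-q)^2\le(1-\beta)d^2q_1^2 .
\]
Taking expectations,
\[
\E(\mu-\theta)^2\le\frac D\alpha,\qquad\E v^2\le D\max\Big\{1,\frac{1-\beta}\alpha\Big\}.
\]

If $v>b/2$ with probability at least $1/2$, then $D\ge(b^2/8)\min\{1,\alpha/(1-\beta)\}$, which suffices. Otherwise, take $\gamma=1/2$. By Markov's inequality, $\theta$ is within $2\sqrt{D/\alpha}$ of $Z$ with probability at least $1/4$. Lemma \ref{lem:safe} then gives
\[
1/4\le C\,(1+D/b^3)\big(b+\sqrt{D/\alpha}\big).
\]
If $b\le\varepsilon\alpha^{1/3}$ and $D\le\varepsilon\alpha^{1/3}b^2$ for some $\varepsilon\le1$, the right side is at most $C\varepsilon$. This is impossible for small $\varepsilon$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:power}}\label{ap:power}

Put $k=\sqrt{\beta/(1-\beta)}\le1-\kappa$ and $\gamma=\kappa^2/12$. For $\theta\in\TT$, write $a_e=a(\theta,e)$. The points $\theta,a_0,\mu,a_1,\ell$ occur in this order or in the reverse order, and
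\[
|a_0-\mu|=kv,\qquad|\mu-a_1|=v/k .
\]
Call $\theta\in\TT$ \emph{good} if $|\theta-a_0|\le\gamma b$ and $v>(1-\gamma)b$. We show that small loss makes almost all types good, and then that a fixed fraction of types cannot be good.

\emph{Step 1.} The types with $\E[(a-\theta)^2\,|\,\theta]>\gamma^2b^2/2$ have measure at most $C_\kappa D/b^2$. Every other type uses a message for which the loss of $R$ is at most $\gamma^2b^2/2$. If this message is a lie, then $v\le\gamma b$ and $|\mu-\theta|\le\gamma b$. If it is truthful, then $|\theta-a_0|\le\gamma b$, because $\alpha<1/2$. In that case either $\theta$ is good, or $v\le(1-\gamma)b$ and $|\theta-\mu|\le b$.

So each of these types is good or lies within $b$ of $Z$. By Lemma \ref{lem:safe}, the types that are not good have measure at most $C_\kappa(D/b^2+b)$.

\emph{Step 2.} Put $\varrho(x)=\rho(x-b)$. For a good type, let $x=\ell+b$. If $d>0$, then
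\[
\mu-x\ge v/k-b\ge\kappa v/2 .
\]
If $d<0$, then $x-\mu\ge v/k+b\ge\kappa v/2$. Lemma \ref{lem:nec} gives $\varrho(x)^2=(\mu-x)^2+v^2$. With $1-\varepsilon=(1+\kappa^2/4)^{-1/2}$, we obtain
\begin{equation}\label{eq:drop}
\varrho(\mu)\le v\le(1-\varepsilon)\varrho(x),\qquad|\mu-x|\le\varrho(x).
\end{equation}

Since $\Lambda(\ell,\theta)=L(\ell)$, we have $g\ge\mu$ to the right of $\ell$ and $g\le\mu$ to its left. By (\ref{eq:env}), $\varrho$ is strictly decreasing on $(x,\mu)$ if $d>0$, and strictly increasing on $(\mu,x)$ if $d<0$. Let $O^+$ and $O^-$ be the unions of the intervals of these two kinds. They are disjoint open subsets of $[0,1+b]$.

Let $I=(x_0,x_1)$ be a component of $O^+$, and put $Q=\varrho(x_0)$. The function $\varrho$ decreases on $I$. For $j\ge0$, consider the intervals $(x,\mu)\subset I$ with
\[
(1-\varepsilon)^{j+1}Q<\varrho(x)\le(1-\varepsilon)^jQ .
\]
By (\ref{eq:drop}), any two of them intersect, and each has length at most $(1-\varepsilon)^jQ$. Summing over $j$ gives $|I|\le2Q/\varepsilon$.

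Now take a good type $\theta$ whose interval lies in $I$. We have $Q-(\mu-x_0)\le v\le Q$ and $v\le2(\mu-x_0)/\kappa$. Hence $\mu-x_0\ge\kappa Q/3$. Also
\[
0\le\theta-(\mu+kv)\le\gamma b\le2\gamma Q .
\]
Since $1-k\ge\kappa$, these inequalities give
\[
x_0+kQ+\kappa^2Q/3\le\theta\le x_1+kQ+\kappa^2Q/6 .
\]
The good types attached to $I$ therefore have measure at most
\[
|I|-\kappa^2Q/6\le(1-\kappa^2\varepsilon/12)\,|I| .
\]
The reflected argument gives the same bound for each component of $O^-$. Summing over components and adding Step 1,
\[
1\le(1-\kappa^2\varepsilon/12)(1+b)+C_\kappa(D/b^2+b).
\]
Thus $D\ge c_\kappa b^2$ for small $b$. \hfill$\blacksquare$

\end{document}
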